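# A Short Proof that Imbalanced Perceptron Learning Converges below a Critical Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

A perceptron with excitatory synapses can be driven towards sparse connectivity by making depression stronger than potentiation. Sacramento, Wichert and van Rossum proved that, on a solvable recognition task, their error-driven imbalanced rule stops after finitely many updates if the imbalance is small enough. We prove this theorem with a single estimate: each update lowers the squared distance to a rescaled solution by at least a fixed amount. The estimate holds for every learning rate and every order of presentation, and it needs no record of which synapses reach zero. It implies the original quantitative bound, with better constants. We also show that the range of imbalances is sharp for a guarantee of this generality, apart from its endpoint. Learning always converges when the imbalance is below the firing threshold divided by the smallest total weight of a solution. Above this value it fails for one explicit order of presentation and all sufficiently small learning rates.

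## Author Summary

A neuron that weakens its synapses more than it strengthens them can store memories with fewer connections, but too strong a bias may prevent it from finishing the task. The existing proof that a moderate bias is safe spends most of its effort on synapses whose weight falls to zero. We show that this effort can be avoided. If progress is measured by the distance to a target with non-negative weights, then stopping a synapse at zero can only help, and a classical argument of a few lines applies.

## Introduction

Synapses account for a large share of the brain's energy use [1], which makes learning rules that need few of them attractive. Sacramento, Wichert and van Rossum [2] proposed biasing a perceptron with non-negative weights towards depression, and found in simulations that this silences many synapses at a small cost in information. The theorem of their paper guarantees that the error-driven form of the rule still learns a solvable task, provided the bias is not too large.

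Convergence proofs for the perceptron commonly follow Novikoff [3]. One bounds the overlap with a solution from below and the length of the weight vector from above, and then compares the two. Convergence with sign-constrained weights was established in [4, 5], and the proof in [2] adapts that of [5] to imbalanced plasticity. In that proof both bounds acquire sums over the synapses that hit zero. These sums are carried through the whole learning history, combined and finally estimated (Eqs 16–26 of [2]). We know of no other proof for the imbalanced rule.

For the unconstrained perceptron there is a shorter argument, which follows the distance to a rescaled solution. It is due to Ridgway [6], is presented in [7, 8], and was recently extended to convex inequalities by Bauschke and Tung [9]. The algorithm of [9] has no rectification, and it steps along a subgradient of the violated constraint, whereas imbalanced plasticity steps in a biased direction.

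Here we show that Ridgway's argument absorbs both differences with no additional terms. Non-negativity of the current weights disposes of the bias in the update direction. Non-negativity of the target disposes of rectification, by the projection argument familiar from constrained optimisation [10]. This gives the full theorem of [2] from one chain of inequalities. A second short calculation gives a converse for a worst-case order of presentation and small learning rates.

## Results

### The model

We use the setting of [2]. A neuron has $N$ weights $w_i\ge 0$ and a firing threshold $\theta\sqrt N$, with $\theta>0$. It is given patterns $\mathbf x^1,\dots,\mathbf x^K\in\{-1,+1\}^N$. A pattern $\mathbf x$ is *learned* if $\mathbf w\cdot\mathbf x\ge\theta\sqrt N$, and a *solution* is a non-negative weight vector for which all patterns are learned. We write $|\mathbf w|=\sum_i w_i$ for the total weight and $\|\mathbf w\|$ for the Euclidean norm.

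Fix a learning rate $\epsilon>0$ and an imbalance $\lambda\ge0$. The weights start at $\mathbf w(0)=\mathbf 0$. An *update* takes any pattern $\mathbf x^k$ that is not learned and replaces $\mathbf w$ by

$$\mathbf w'=[\mathbf w+\epsilon\boldsymbol\eta^k]_+,\qquad \eta_i^k=x_i^k-\lambda, \tag{1}$$

where the rectification $[\cdot]_+$ sets negative components to zero. This is the rule of Eqs 3 and 15 of [2].

A *run* applies updates for as long as some pattern is not learned, and $\mathbf w(m)$ denotes the weights after $m$ updates. The run *converges* if its total number of updates $M$ is finite, in which case it ends at a solution. Presenting a learned pattern changes nothing. A bound on $M$ for all runs therefore proves convergence under cyclic presentation and, with probability one, under uniformly random presentation.

As in [2], we assume that the task is solvable, so that there are $\mathbf w^*\ge\mathbf 0$ and $\kappa\ge0$ with

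$$\mathbf w^*\cdot\mathbf x^k\ge(\theta+\kappa)\sqrt N,\qquad k=1,\dots,K. \tag{2}$$

### Imbalanced learning approaches a rescaled solution

Let $R=\max_k\|\boldsymbol\eta^k\|$ and define

$$\mu=(\theta+\kappa)\sqrt N-\lambda|\mathbf w^*|,\qquad D=2\theta\sqrt N+\epsilon R^2. \tag{3}$$

**Convergence theorem.** *If Eq 2 holds and $\mu>0$, then for every $\epsilon>0$ every run converges, and*

$$M\le\frac{D\,\|\mathbf w^*\|^2}{\epsilon\,\mu^2}. \tag{4}$$

The reason is that each update lowers the squared distance from $\mathbf w$ to $(D/\mu)\mathbf w^*$ by more than $\epsilon D$ (see Methods).

### The original bound follows with better constants

The result of [2] is expressed through the cosine $a(m)$ of the angle between $\mathbf w(m)$ and $\mathbf w^*$. Take $0\le\lambda\le1$, as in that work, and let $q$ be the largest fraction of $-1$ entries in a pattern. Abbreviate

$$Q=N\left[1+2\lambda q+\lambda^2q+2q(1+\lambda)^2\right],$$

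$$\mu_0=\kappa\sqrt N-\lambda|\mathbf w^*|-\tfrac12\epsilon Q,\qquad D_0=2\theta\sqrt N+\epsilon Q.$$

In this notation Eq 26 of [2] reads

$$a(m)>\frac{\mu_0}{\|\mathbf w^*\|}\sqrt{\frac{\epsilon m}{D_0}}. \tag{5}$$

When $\mu_0>0$, it gives convergence within $D_0\|\mathbf w^*\|^2/(\epsilon\mu_0^2)$ updates.

One always has $\mu>\mu_0$ and $D\le D_0$. The convergence theorem therefore applies whenever the original one does, and Eq 4 is the smaller bound. The distance estimate also yields Eq 5 itself, and for $\mu>0$ it does so with $\mu,D$ in place of $\mu_0,D_0$ (see Methods).

For balanced plasticity, $\lambda=0$, the condition $\mu>0$ is automatic, so the restriction $\epsilon\le2\kappa/[\sqrt N(1+2q)]$ stated in [2] is not needed. Restrictions on $\epsilon$ can also be removed from Eq 5, by applying it to large multiples of $\mathbf w^*$ with correspondingly larger $\kappa$. What the new proof adds is thus its brevity and its constants.

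### The smallest total weight sets the critical imbalance

Let $L>0$ be the smallest total weight of a solution. It is attained because the solutions form a non-empty closed set on which $|\mathbf w|$ has bounded sublevel sets. Define

$$\lambda_c=\frac{\theta\sqrt N}{L}. \tag{6}$$

Since $L$ is proportional to $\theta$, the value of $\lambda_c$ depends only on the patterns. It cannot increase when patterns are added.

**Critical imbalance.** *Suppose that the task is solvable.*

*(i) If $0\le\lambda<\lambda_c$, then for every $\epsilon>0$ every run converges, with $M\le D/[\epsilon(\lambda_c-\lambda)^2]$.*

*(ii) If $\lambda>\lambda_c$ and*

$$\epsilon\left(R+\frac{R^2}{2(\lambda-\lambda_c)}\right)<\frac{\theta}{\lambda_c}, \tag{7}$$

*then a run that always selects a pattern with the smallest value of $\mathbf w\cdot\mathbf x^k$ does not converge.*

The order in (ii) is that of the min-over algorithm of Krauth and Mézard [11]. In [2], maximally imbalanced learning was simulated by solving the linear programme that defines $L$. The statement above shows that the value of this programme determines how far a convergence guarantee for all orders and all learning rates can extend.

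## Discussion

We have proved the convergence theorem for imbalanced plasticity by following one quantity through one update. The table compares the two proofs.

| | Proof in [2] | Present proof |
|---|---|---|
| Quantities followed | Overlap and norm | One distance |
| Rectification | Sums over clipped synapses and past updates | One inequality, with no remainder |
| Linking the estimates | Norm bound substituted into overlap bound | Not needed |
| Final step | Cauchy–Schwarz inequality | A square is non-negative |
| Hypothesis on $\mathbf w^*$ | Depends on $\epsilon$ and $q$ | Depends on neither |

The tools are classical. The distance to a rescaled solution is Ridgway's idea [6–9], and discarding a projection is routine for projected subgradient methods [10]. The case of a zero target, which we use for the converse, also appears in the analysis of rectified regret matching [12]. A close analogue of the bound in (i) is due to Charles et al. [13]. They used Novikoff's method to treat a perceptron with unconstrained weights and a Euclidean penalty, which enters both the update and the error test. Our contribution is to show that these tools remove all the boundary terms from the analysis of the imbalanced rule, and to supply the converse.

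The proof of the convergence theorem never uses that the inputs are $\pm1$. It therefore holds for real-valued patterns, including centred inputs at any coding level. It also holds from any non-negative initial weights, with the bound $M\le\|\mathbf w(0)-(D/\mu)\mathbf w^*\|^2/(\epsilon D)$.

Like the theorem of [2], our results concern the rule that changes weights only after an error, and they do not quantify the sparseness of the final weights. The converse does not decide the case $\lambda=\lambda_c$, nor the behaviour under random presentation when $\lambda>\lambda_c$.

## Methods

### Proof of the convergence theorem

Put $\mathbf u=(D/\mu)\mathbf w^*\ge\mathbf 0$. Consider an update $\mathbf w\to\mathbf w'$ on a pattern $\mathbf x$, with direction $\boldsymbol\eta$. The pattern is not learned and $\mathbf w\ge\mathbf 0$, so $\mathbf w\cdot\boldsymbol\eta=\mathbf w\cdot\mathbf x-\lambda|\mathbf w|<\theta\sqrt N$. By Eq 2 we have $\mathbf w^*\cdot\boldsymbol\eta\ge\mu$, so $\mathbf u\cdot\boldsymbol\eta\ge D$. Replacing a negative component by zero moves it closer to $u_i\ge0$. Hence

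$$\begin{aligned}
\|\mathbf w'-\mathbf u\|^2&\le\|\mathbf w+\epsilon\boldsymbol\eta-\mathbf u\|^2\\
&=\|\mathbf w-\mathbf u\|^2+\epsilon\underbrace{\left(2\,\mathbf w\cdot\boldsymbol\eta+\epsilon\|\boldsymbol\eta\|^2\right)}_{<\,D}-2\epsilon\underbrace{\mathbf u\cdot\boldsymbol\eta}_{\ge\,D}\\
&<\|\mathbf w-\mathbf u\|^2-\epsilon D.
\end{aligned}\tag{8}$$

The squared distance starts at $\|\mathbf u\|^2$ and cannot become negative. There are therefore at most $\|\mathbf u\|^2/(\epsilon D)$ updates, which is Eq 4. ∎

### Recovering the original inequality

We first compare the constants. By definition, $\mu-\mu_0=\theta\sqrt N+\epsilon Q/2>0$. For $0\le\lambda\le1$, each $+1$ entry of a pattern contributes at most $1$ to $\|\boldsymbol\eta^k\|^2$, and each $-1$ entry contributes $(1+\lambda)^2$. Thus $R^2\le N[1+q(1+\lambda)^2]\le Q$, and so $D\le D_0$.

Suppose that $\mu>0$, and let $\mathbf w=\mathbf w(m)$ with $1\le m\le M$. Applying Eq 8 $m$ times gives $\|\mathbf w-\mathbf u\|^2<\|\mathbf u\|^2-m\epsilon D$. Expanding the square and using $s^2+t^2\ge2st$, we obtain

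$$2\,\mathbf u\cdot\mathbf w>\|\mathbf w\|^2+m\epsilon D\ge2\|\mathbf w\|\sqrt{m\epsilon D}.$$

In particular $\mathbf w\ne\mathbf 0$. Dividing by $2\|\mathbf u\|\|\mathbf w\|$ yields

$$a(m)>\frac{\mu}{\|\mathbf w^*\|}\sqrt{\frac{\epsilon m}{D}}, \tag{9}$$

which implies Eq 5.

If instead $\mu\le0$, then $\mu_0<0$. For $m\ge1$, Eq 5 then holds wherever $a(m)$ is defined, because two non-negative vectors have a non-negative cosine. ∎

### Locating the critical imbalance

For (i), take $\kappa=0$ and let $\mathbf w^*$ be a solution with $|\mathbf w^*|=L$. Then $\mu=(\lambda_c-\lambda)L>0$ and $\|\mathbf w^*\|\le L$, so Eq 4 gives the claim.

For (ii), put $\delta=\lambda-\lambda_c>0$. Every $\mathbf w\ge\mathbf 0$ satisfies

$$\min_k\mathbf w\cdot\mathbf x^k\le\lambda_c|\mathbf w|. \tag{10}$$

To see this, call the minimum $s$. If $s\le0$ there is nothing to prove. If $s>0$, then $(\theta\sqrt N/s)\mathbf w$ is a solution, so its total weight is at least $L$, and this rearranges to Eq 10.

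The selected pattern therefore has $\mathbf w\cdot\boldsymbol\eta\le-\delta|\mathbf w|\le-\delta\|\mathbf w\|$. Rectification does not increase the norm, so

$$\|\mathbf w'\|^2\le\|\mathbf w+\epsilon\boldsymbol\eta\|^2\le\|\mathbf w\|^2-2\epsilon\delta\|\mathbf w\|+\epsilon^2R^2. \tag{11}$$

The norm can thus grow only when $\|\mathbf w\|<\epsilon R^2/(2\delta)$, and by the triangle inequality it then grows by at most $\epsilon R$. Induction from $\mathbf w(0)=\mathbf 0$, together with Eq 7, gives

$$\|\mathbf w(m)\|\le\epsilon\left(R+\frac{R^2}{2\delta}\right)<\frac{\theta}{\lambda_c}$$

for every $m$. Hence $|\mathbf w(m)|\le\sqrt N\,\|\mathbf w(m)\|<\theta\sqrt N/\lambda_c=L$, and $\mathbf w(m)$ is never a solution. ∎
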